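# A Resistance Law for Bayesian Multiple Hypothesis Testing on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian testing of $M$ hypotheses when $n$ i.i.d. observations from a finite alphabet $\mathcal X$ are combined in one pass along a rooted tree. Each link carries finitely many symbols, at least $\max\{2M,|\mathcal X|\}$. The hypotheses are disjoint compact convex sets of distributions, each containing a strictly positive one, such as variational balls around nominal distributions. We give a link with $m$ symbols the resistance $1/m$ and define from it the resistance of a set of observations. Let $N(r)$ be the size of the largest set of resistance at most $r$, and let $E^*$ be the minimum Chernoff information. We prove that, on every large tree, the negative logarithm of the optimal error probability lies between $E^*N(1/K)-\delta n$ and $E^*N(K)+\delta n$, where $K$ depends on $\delta$ and the testing problem but not on the network. The error decays exponentially if and only if a constant fraction of the observations has bounded resistance. On complete trees of fixed degree with $m$ symbols per link, the exponent is $E^*$ if and only if $m/\log n\to\infty$. For exactly known distributions, the loss in exponent on these trees is quadratic in the resistance when the latter is small.

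## 1. Introduction

A hypothesis test is often computed in stages. Sensors report through relays, a circuit adds scores in a tree of adders, and a streaming detector updates a register after each sample. In each case the observations enter at the leaves of a tree, and every intermediate result must fit into a word of limited length. A designer needs to know how long these words must be for the test to keep its error exponent.

Without this constraint, the optimal exponent of Bayesian multiple hypothesis testing (MHT) is the minimum pairwise Chernoff information [5, 11]. Afşer [1] analyzed the error type by type and showed that it is governed by the second smallest divergence between the type and the hypotheses. He applied this analysis to distributions known only up to a variational error, for instance because they are stored in fixed point. This is the robust setting of [7, 8]. In [1], finite precision affects the stored distributions, while the computation on the data is exact. We allow the same uncertainty and limit the precision of the computation as well.

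The asymptotic theory for trees has mainly treated two simple hypotheses, a fixed message alphabet and particular architectures. Tay, Tsitsiklis and Win asked how much the architecture matters in the Neyman–Pearson setting [13]. In the Bayesian setting they proved subexponential decay on long tandems [14] and exponential decay on trees of bounded height [15]. Kanoria and Montanari [9] proved subexponential decay on regular trees for binary messages, and for larger alphabets when the rules are node-oblivious and irreducible. Zhang et al. [17] studied the gain from larger alphabets on such trees. The tandem is also the model of testing with a time-varying finite memory, surveyed in [3]. To our knowledge, no criterion for attaining the Chernoff exponent, or even a positive exponent, has been given for general trees.

In this paper we treat all trees, link alphabets that may vary along the tree and grow with $n$, and any fixed number of hypotheses, under the assumptions of Section 2.4. The answer is expressed by a resistance, which adds reciprocal alphabet sizes along paths. Observations that can be collected with vanishing resistance contribute the full Chernoff information, and those that require unbounded resistance contribute nothing (Theorem 1). Bounded resistance for a constant fraction of the observations is necessary and sufficient for exponential decay (Theorem 2). On complete trees we also describe the transition between the two regimes (Theorem 3).

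Our test forwards the leading hypothesis and one rounded confidence value. It is related to the majority vote of Boyer and Moore [4] and to the relaying schemes of Ling and Scarlett [12]. The converse labels each message by the cheapest inputs that produce it. For deterministic counting on a path, such labels appear in [2], and Wang [16] combined them with an area-like potential. On a tree, several compressed messages of unrelated sizes meet at one node. We handle this with an inequality for staircases with few corners (Lemma 5), which strengthens, for these sets, the reverse Brunn–Minkowski inequality known for coconvex bodies [10].

Section 2 collects definitions and states the problem. Section 3 gives the results for arbitrary trees, and Section 4 applies the method to balanced trees. Section 5 discusses what remains open. The propositions are proved in the Appendix.

## 2. Preliminaries

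### 2.1 Notation

Logarithms are natural. The alphabet $\mathcal X$ is finite, and $P^n$ is the law of $n$ independent draws from $P$. Vectors are compared coordinatewise, and $z_+=\max\{z,0\}$. Given two strings $\vec x,\vec y\in\mathcal X^n$, we write $\vec x^{\,I}$ for $\vec x$ with the entries indexed by $I$ replaced by those of $\vec y$. Likewise, $\vec y^{\,J}$ is $\vec y$ with the entries indexed by $J$ replaced by those of $\vec x$.

### 2.2 Statistical distances

We denote the variational distance by $V(P,Q)$ and the KL divergence by $D(P\|Q)$. The Chernoff information is
$$C(P,Q)=\min_R\max\{D(R\|P),D(R\|Q)\}.$$
If $P\ne Q$ have the same support, the minimum is attained at $R_\mu\propto P^{1-\mu}Q^{\mu}$ for some $\mu\in(0,1)$, and the two divergences are equal there [6, Ch. 11].

### 2.3 Method of types

Let $P_{\vec x}$ be the type of $\vec x$. We use two standard facts [5], [6, Ch. 11]. The first holds because there are at most $(B+1)^{|\mathcal X|}$ types of length $B$, and a type $R$ has probability at most $e^{-BD(R\|P)}$.

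**Lemma 1.** *If $\vec X\sim P^B$, then $\mathbb E\,e^{BD(P_{\vec X}\|P)}\le (B+1)^{|\mathcal X|}$.*

**Lemma 2.** *If $P$ and $Q$ have the same support, then $\sum_{\vec x}\min\{P^n(\vec x),Q^n(\vec x)\}=e^{-nC(P,Q)+o(n)}$.*

### 2.4 Problem statement

There are $M\ge2$ hypotheses with fixed positive priors. Under $\mathcal H_i$ the observations are i.i.d. from an unknown member of a class $\mathcal P_i$. Throughout, the classes are compact, convex and pairwise disjoint, and each contains a strictly positive distribution. This covers disjoint balls $\{P:V(P,Q_i)\le\epsilon_i\}$ around strictly positive nominal distributions $Q_i$, including the case $\epsilon_i=0$.

A *network* is a finite rooted tree with $n$ leaves, each holding one observation. Every node $v$ other than the root sends its parent one of $m_v$ symbols, where
$$m_v\ge\max\{2M,|\mathcal X|\}.\tag{1}$$
The symbol is a function of the node's observation or of the messages from its children, and the root announces a hypothesis. A node that both observes and relays is modeled by attaching a leaf to it. A *protocol* specifies all these functions. They may differ between nodes and may depend on common randomness.

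The optimal error probability of the network is
$$P_e^*=\inf_{\text{protocols}}\ \sum_{i=1}^M P(\mathcal H_i)\sup_{P\in\mathcal P_i}P^n(\text{decision}\ne i).$$

## 3. Error probability of Bayesian MHT on trees

### 3.1 Classical analysis

Define
$$d_i(R)=\min_{P\in\mathcal P_i}D(R\|P),\qquad E_{ij}=\min_{P\in\mathcal P_i,\,Q\in\mathcal P_j}C(P,Q),\qquad E^*=\min_{i\ne j}E_{ij},$$
and let $d(R)=(d_1(R),\dots,d_M(R))$. The second smallest entry of $d(R)$ is at least $E^*$ for every $R$, as in [1]. By Lemma 1, the nearest neighbor rule, which minimizes $d_i(P_{\vec x})$, therefore errs with probability at most $(n+1)^{|\mathcal X|}e^{-nE^*}$.

On a tree we need a form of this property that survives addition.

**Proposition 1.** *We have $0<E^*<\infty$. For $i\ne j$ there are weights $\lambda_{ij}\in(0,1)$ with $\lambda_{ij}+\lambda_{ji}=1$ such that*
$$\lambda_{ij}d_i(R)+\lambda_{ji}d_j(R)\ge E_{ij}\quad\text{for all }R.\tag{2}$$
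*Moreover, $E_{ij}$ is attained by two distributions with the same support.*

By the last assertion and Lemma 2, $E^*$ is the optimal exponent when all observations are available at one node.

### 3.2 Resistance

Let $G$ be a set of leaves. A *fusion node* of $G$ is a node with at least two children whose subtrees meet $G$. A *segment* of $G$ is the path from a fusion node up to the next fusion node. Its *width* is the smallest alphabet size $m_v$ among its links. For $u\in G$, define
$$\rho_G(u)=\sum_{\text{segments of }G\text{ above }u}\frac1{\text{width}}.$$
The *resistance* of $G$ is $\rho(G)=\max_{u\in G}\rho_G(u)$, with $\rho(\emptyset)=0$, and we put
$$N(r)=\max\{|G|:\rho(G)\le r\}.$$
These quantities depend only on the network. If all links have $m$ symbols, then $\rho(G)\le r$ means that no path to the root meets more than $rm+1$ fusion nodes of $G$.

**Proposition 2.**

*(a) If $u\in G'\subset G$, then $\rho_{G'}(u)\le\rho_G(u)$.*

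*(b) $\rho(G_1\cup\dots\cup G_g)\le\sum_{t=1}^g(\rho(G_t)+1)$.*

*(c) Let $g\ge1$ and $n_0\ge2$ be integers. Suppose that $\rho(G)<gr$ and $|G|\ge(2n_0)^g$. Then $G$ contains subsets that lie in disjoint subtrees, each of size at least $n_0$ and resistance less than $r$, whose total size is at least $|G|/(2n_0)^g$.*

### 3.3 Proposed analysis

For $\theta\ge0$, let
$$W(\theta)=\{c\in\mathbb R_+^M:\ \lambda_{ij}c_i+\lambda_{ji}c_j\ge\theta\ \text{ for all }i\ne j\}.$$
We call $\theta$ the *level*. Levels add, since $W(\theta)+W(\theta')\subset W(\theta+\theta')$. At most one coordinate of a vector in $W(\theta)$ is smaller than $\theta$. The next proposition shows that such a vector can be rounded as if it were one-dimensional.

**Proposition 3.** *For every $\theta\ge0$ and integer $L\ge1$, there is a set of at most $ML$ vectors in $W((1-1/L)\theta)$ such that every $c\in W(\theta)$ satisfies $c\ge c'$ for some $c'$ in the set. This holds for any positive weights with $\lambda_{ij}+\lambda_{ji}=1$.*

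The converse rests on a deterministic statement.

**Proposition 4.** *Let $0<\eta\le1/4$ and $r=16\eta^{-2}\ln(1/\eta)$. Let $F$ be a set of leaves in which every subset of resistance at most $r$ has at most $\eta n$ elements. Fix a deterministic protocol and two strings $\vec x,\vec y$ that agree outside $F$. Then there are $I,J\subset F$ with $|I|,|J|\le4\eta n$ such that $\vec x^{\,I}$ and $\vec y^{\,J}$ lead to the same decision.*

We can now state the main result.

**Theorem 1.** *Under the assumptions of Section 2.4, for every $\delta>0$ there is a constant $K$, depending only on $\delta$, the classes and the priors, such that every network with $n\ge K$ leaves satisfies*
$$E^*N(1/K)-\delta n\ \le\ -\ln P_e^*\ \le\ E^*N(K)+\delta n.\tag{3}$$

*Proof.* Both inequalities weaken as $K$ grows, so we may treat them separately.

*Achievability.* Choose $B\ge2$ with $|\mathcal X|\ln(B+1)\le\delta B/3$, and let $K\ge2M|\mathcal X|^B$. Take $G$ with $|G|=N(1/K)$ and $\rho(G)\le1/K$. Every segment of $G$ has width at least $K$. We ignore the other leaves, and nodes that are not fusion nodes simply relay. By (1), each observation in $G$ reaches its first fusion node intact. We may assume that $|G|\ge B$, since otherwise the claim is trivial for large $K$.

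A fusion node splits the raw observations that it receives into blocks of length $B$ and a remainder of fewer than $B$. For each block $\vec x$ it forms the vector $B\,d(P_{\vec x})$, which lies in $W(BE^*)$ by (2). It adds these vectors to those received from its children.

If the segment above the node has width $w$, the node rounds the sum by Proposition 3 with
$$L=\left\lfloor \frac{w}{M|\mathcal X|^B}\right\rfloor\ge\frac{w}{2M|\mathcal X|^B}.$$
It sends the rounded vector together with the remainder, which takes at most $w$ symbols. All levels and remainder lengths are known in advance. The highest fusion node does not round. It chooses the index of a smallest coordinate of its sum $c$, and this decision is relayed to the root.

Since $\rho(G)\le1/K$, the vector $c$ has level
$$\theta\ge\Big(1-\frac{2M|\mathcal X|^B}{K}\Big)E^*(|G|-B).$$
Let $P\in\mathcal P_i$ be the true distribution. An error forces $c_i\ge\theta$. Rounding never increases a coordinate, so $c_i$ is at most the sum of $BD(P_{\vec x}\|P)$ over the blocks. The blocks are independent, and Lemma 1 with Markov's inequality gives
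$$P^n(\text{decision}\ne i)\le(B+1)^{|\mathcal X|n/B}e^{-\theta}\le e^{-E^*|G|+\delta n}\tag{4}$$
when $K$ is large and $n\ge K$.

*Converse.* By Proposition 1, there are $i\ne j$ and $P\in\mathcal P_i$, $Q\in\mathcal P_j$ with the same support and $C(P,Q)=E^*$. Let $\Lambda$ bound $|\ln(P/Q)|$ on this support. The Bayes error is at least the smallest prior times
$$P^n(\text{decision}\ne i)+Q^n(\text{decision}=i).\tag{5}$$
This sum is linear in the protocol's randomization, so it suffices to bound it for deterministic protocols.

Fix a small $\eta$ and let $r$ be as in Proposition 4. Start with $G=\emptyset$. As long as the complement of $G$ contains more than $\eta n$ leaves forming a set of resistance at most $r$, add that set to $G$. There are at most $1/\eta$ steps, so Proposition 2(b) gives $|G|\le N((r+1)/\eta)$. The complement $F$ satisfies the hypothesis of Proposition 4.

Fix the observations in $G$, and let $\alpha$ and $\beta$ be the two probabilities in (5) conditioned on them. Complete these observations to strings $\vec X$ and $\vec Y$ by independent draws from $P$ and from $Q$, respectively.

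Put $\tau=4\eta$. By Proposition 4, for every outcome there is either a set $I$ for which $\vec X^I$ is not decided as $i$, or a set $J$ for which $\vec Y^J$ is decided as $i$, of size at most $\tau n$. There are at most $(e/\tau)^{\tau n}$ sets of this size. For each fixed set, the law of $\vec X^I$ is at most $e^{\Lambda\tau n}$ times that of $\vec X$, and similarly for $\vec Y^J$. The union bound yields
$$\alpha+\beta\ge\exp\{-n\tau(\Lambda+\ln(e/\tau))\}.\tag{6}$$

Hence (5) is at least the right side of (6) times $\sum_{\vec x}\min\{P^{|G|}(\vec x),Q^{|G|}(\vec x)\}$. By Lemma 2, this last sum is at least $c_\delta e^{-|G|(E^*+\delta/3)}$ for a constant $c_\delta>0$. Choose $\eta$ so that $\tau(\Lambda+\ln(e/\tau))\le\delta/3$. Then take $K\ge(r+1)/\eta$ large enough to absorb $c_\delta$ and the prior. ∎

The lower bound in (3) uses sets of small resistance. For a positive exponent, any bounded resistance is enough.

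**Theorem 2.** *Under the assumptions of Section 2.4, consider a sequence of networks with $n\to\infty$. Then $\liminf(-n^{-1}\ln P_e^*)>0$ if and only if there is a finite $K$ with $\liminf N(K)/n>0$.*

*Proof.* Necessity follows from the upper bound in (3), with $\delta$ smaller than the exponent.

For sufficiency, let $\rho(G)\le K$ and $|G|=N(K)$. By (4) with $\delta=E^*/2$, there are $r>0$ and $n_0$ such that any set of $s\ge n_0$ leaves with resistance less than $r$ can reach a decision at its highest fusion node with error probability at most $e^{-sE^*/2}$. Put $\gamma=4^{-2MK}$, and enlarge $n_0$ so that $e^{\gamma n_0E^*/8}\ge2$.

Proposition 2(c) provides such sets in disjoint subtrees, and their total size $n'$ is at least a constant fraction of $n$. Each set makes its own decision and relays it. A decision $l$ from a set of size $s$ is represented by the vector with $c_l=0$ and all other entries equal to $s$. With all weights equal to $1/2$, this vector lies in $W(s/2)$.

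The remaining fusion nodes add and round these vectors as before, now with $L=\lfloor w/M\rfloor\ge\max\{2,w/(2M)\}$. Since $1-1/L\ge4^{-1/L}$, the final level is at least $\gamma n'/2$. An error therefore requires the total size $Z$ of the sets that decided wrongly to be at least $\gamma n'/2$. By independence,
$$\mathbb E\,e^{ZE^*/2}\le2^{n'/n_0}\le e^{\gamma n'E^*/8}.$$
Markov's inequality bounds the error probability by $e^{-\gamma n'E^*/8}$. ∎

We note three consequences.

*i)* If $N(r)/n\to\phi$ for every $r>0$, then the optimal exponent exists and equals $\phi E^*$. In particular, it equals $E^*$ when all but $o(n)$ leaves form a set of vanishing resistance. This condition does not involve $M$, $|\mathcal X|$ or the uncertainty radii, which enter (3) only through $E^*$ and $K$.

*ii)* Let all links have $m$ symbols. A tandem has $N(r)=\min\{n,\lfloor rm\rfloor+2\}$, so its exponent passes from $0$ to $E^*$ at $m\asymp n$. A complete $k$-ary tree has $N(r)=\min\{n,k^{\lfloor rm\rfloor+1}\}$, so for fixed $k$ the passage occurs at $m\asymp\log n$. If the root joins a tandem and a complete binary tree with $n/2$ leaves each, the exponent is exactly $E^*/2$ throughout the range $\log n\ll m\ll n$.

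*iii)* For a fixed alphabet size satisfying (1), the error decays exponentially if and only if a constant fraction of the leaves spans a tree of bounded height once its non-branching nodes are suppressed. In this sense, the bounded-height networks of [15] account for every instance of exponential decay in our model.

## 4. Application: balanced trees

We now fix $k\ge2$ and consider the complete $k$-ary tree of height $h$, with $n=k^h$ leaves at height $0$. This is the usual layout of a fixed-point adder tree. If all links have $m$ symbols, the set of all leaves has resistance $(h-1)/m$. We study the range in which this resistance tends to a positive constant, where Theorem 1 does not determine the exponent.

Both tools of Section 3.3 can be sharpened here.

**Proposition 5.** *Fix a deterministic protocol on the complete $k$-ary tree and two strings $\vec x,\vec y$. In each case below, there are sets $I,J$ such that $\vec x^{\,I}$ and $\vec y^{\,J}$ lead to the same decision.*

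*(a) If the links leaving height $l$ have $m_l$ symbols, one can take $|I|,|J|\le n\exp(-\frac14\sum_{l<h}1/m_l)$.*

*(b) If all links have $m$ symbols, $h\to\infty$ and $h/m\to\rho\in(0,\infty)$, one can take $|I|,|J|\le\frac n2(e^{-\rho/16}+o(1))$. Both sets are then unions of the leaf sets of nodes at height $\lfloor h/4\rfloor$. The $o(1)$ term does not depend on the protocol or the strings.*

**Proposition 6.** *Suppose that each class consists of a single distribution. There is a constant $\zeta>0$ such that, for every $\delta>0$ and all large $h$, there are convex sets $W_0,\dots,W_h\subset\mathbb R^M$ with the following properties.*

*(a) $d(R)\in W_0$ for every $R$.*

*(b) A vector in any $W_l$ has at most one coordinate smaller than $E^*-\delta$.*

*(c) For $l<h$, every vector in $W_l$ is at least some member of a fixed subset of $W_{l+1}$ with at most $2Mh/(\zeta\sqrt\delta)$ elements.*

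**Theorem 3.** *Consider complete $k$-ary trees with $h\to\infty$, under the assumptions of Section 2.4. Let $\underline E$ and $\overline E$ be the lower and upper limits of $-n^{-1}\ln P_e^*$. The positive constants $c,C$ below depend only on the classes.*

*(a) Let the links leaving height $l$ have $m_l$ symbols, for a fixed sequence $(m_l)$. If $\sum_l1/m_l<\infty$, then $\underline E>0$. Otherwise $\overline E=0$.*

*(b) Let all links have $m$ symbols, with $h/m\to\rho\in(0,\infty)$. Then*
$$E^*e^{-M\rho}\le\underline E\le\overline E\le\min\big\{Ce^{-\rho/8},\ E^*-c\min(1,\rho^2)\big\}.$$

*(c) If, in (b), each class consists of a single distribution, then also $\underline E\ge E^*-C\rho^2$.*

*Proof.* (a) The first assertion follows from Theorem 2. By Proposition 5(a), inequality (6) holds with $G=\emptyset$ and $\tau=\exp(-\frac14\sum_{l<h}1/m_l)$. Hence
$$-\ln P_e^*\le Cn\sqrt\tau+O(1),\tag{7}$$
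which gives the second assertion.

(b) The bound $Ce^{-\rho/8}$ follows from (7). For the lower bound, fix $B=k^j$. Since $m\to\infty$, the nodes at height $j$ can receive their $B$ observations intact. From there on, use the protocol of Theorem 1 with no remainders and with $L=\lfloor m/M\rfloor$. As in (4), we obtain
$$\underline E\ge E^*e^{-M\rho}-|\mathcal X|\ln(B+1)/B.$$
Let $j\to\infty$.

For the last bound, take $i,P,Q$ as in the converse of Theorem 1, and put $f(t)=D(R_t\|P)$. At the Chernoff parameter $\mu$ we have $f(\mu)=E^*$, and $f'(t)=t\,\mathrm{Var}_{R_t}(\ln(Q/P))>0$ on $(0,1)$. Let $\gamma=(1-e^{-\rho/16})/4$, and let $\xi$ be a small constant multiple of $\gamma$. Draw $\vec X$ from $R_{\mu-\xi}^n$ and $\vec Y$ from $R_{\mu+\xi}^n$, independently.

For large $h$, Proposition 5(b) gives sets of size at most $(1/2-\gamma)n$, and it allows only $e^{o(n)}$ possible sets. So for any deterministic protocol, one of two things happens with probability at least $e^{-o(n)}$: for some fixed $I$ the string $\vec X^I$ is not decided as $i$, or for some fixed $J$ the string $\vec Y^J$ is decided as $i$. The two cases are symmetric, and we treat the first.

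The law $\mathbb Q$ of $\vec X^I$ is a product measure, and
$$\frac1nD(\mathbb Q\|P^n)\le(\tfrac12+\gamma)f(\mu-\xi)+(\tfrac12-\gamma)f(\mu+\xi)=E^*-2\gamma\xi f'(\mu)+O(\xi^2)\le E^*-c'\gamma^2.$$
Under $\mathbb Q$, the variable $\ln(d\mathbb Q/dP^n)$ is a sum of $n$ bounded independent terms. By Hoeffding's inequality, it exceeds its mean by $c'\gamma^2n/2$ with exponentially small probability. Removing that event and changing measure gives
$$P^n(\text{decision}\ne i)\ge e^{-n(E^*-c'\gamma^2/2)-o(n)}.$$
Finally, $\gamma$ is at least a constant multiple of $\min(1,\rho)$.

(c) Apply Proposition 6 with $\delta=(3M\rho/\zeta)^2$, so that its finite subsets have at most $m$ elements for large $h$. Each node at height $j$ forms $d(P_{\vec x})\in W_0$ for its block and rounds it into $W_1$. Each higher node averages the vectors of its children, which keeps them in the current convex set, and rounds the average into the next set. The root chooses a smallest coordinate.

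An error under $\mathcal H_i$ forces the average of $d_i(P_{\vec x})$ over the blocks to be at least $E^*-\delta$. Lemma 1 gives $\underline E\ge E^*-\delta-|\mathcal X|\ln(B+1)/B$. Let $j\to\infty$. ∎

Since $P_e^*$ is nonincreasing in $m$, part (b) shows that the exponent is $E^*$ if and only if $m/\log n\to\infty$, and that it is zero if and only if $m/\log n\to0$. The critical word length is thus $\log_2\log n+O(1)$ bits. For exactly known distributions, $q$ bits beyond $\log_2h$ leave a gap of order $4^{-q}$ to the Chernoff exponent.

Unequal word lengths are cheaper on average. With $m_l=K(l+1)^2$ the resistance is $O(1/K)$. By Theorem 1, any exponent below $E^*$ is therefore attainable with a bounded average number of bits per link.

## 5. Concluding remarks

We have shown that a tree with finite link alphabets affects the Bayesian error exponent through a resistance. This determines the exponent whenever $N(r)/n$ has a limit that does not depend on $r$, and it decides in every case whether the exponent is positive.

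We have not found the exact exponent when the resistance is of constant order. Theorem 3 describes both ends of this range on complete trees, with unmatched constants, and its part (c) assumes exactly known distributions. The strict loss in Theorem 3(b) does not hold on every tree. On a tandem with binary observations, $n+1$ symbols carry the type exactly, although the resistance is close to one.

Our converse relies on each message being sent once and to a single parent. Networks with feedback or with several routes to the root need a different argument. The best dependence of $K$ on $M$ and $|\mathcal X|$ is also open.

## 6. Appendix

### 6.1 Proof of Proposition 1

Each $d_i$ is convex, lower semicontinuous and finite, and it vanishes exactly on $\mathcal P_i$. Hence $E_{ij}=\min_R\max\{d_i(R),d_j(R)\}$ is attained, finite and positive. The minimax theorem gives a weight $\lambda=\lambda_{ij}\in[0,1]$ satisfying (2). It cannot be $0$ or $1$, because both $d_i$ and $d_j$ have zeros.

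For any $P,Q$,
$$\min_R\,[\lambda D(R\|P)+(1-\lambda)D(R\|Q)]=-\ln\sum_xP(x)^\lambda Q(x)^{1-\lambda}.$$
By (2), this is at least $E_{ij}$ on $\mathcal P_i\times\mathcal P_j$. It is also at most $C(P,Q)$. A pair attaining $E_{ij}$ therefore maximizes the sum on the right.

Suppose that $P(x)=0<Q(x)$ for such a pair. Mix $P$ with weight $t$ of a strictly positive member of $\mathcal P_i$. The sum gains at least a constant times $t^\lambda$ and loses $O(t)$, which contradicts maximality for small $t$. The case $Q(x)=0<P(x)$ is symmetric. ∎

### 6.2 Proof of Proposition 2

(a) A segment of $G'$ is a concatenation of segments of $G$, and its reciprocal width is the largest of theirs.

(b) Let $G$ be the union, fix $u\in G$, and consider the path from $u$ to the root. For each $t$, let $v_1,\dots,v_l$ be the nodes of this path, from bottom to top, that have a child off the path whose subtree meets $G_t$. Every fusion node of $G$ on the path occurs in one of these lists.

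For $2\le j<l$, the path from $v_j$ to $v_{j+1}$ is a segment of $G_t$, and all these segments lie above a common leaf of $G_t$. The segment of $G$ that starts at $v_j$ is contained in the corresponding segment of $G_t$, so together they contribute at most $\rho(G_t)$. The segments starting at $v_1$ and $v_l$ contribute at most $1/2$ each.

(c) We use induction on $g$. For $g=1$, take $G$ itself.

For $g>1$, define the depth of a fusion node as the sum of the reciprocal widths of the segments above it. Consider the highest fusion nodes of depth at least $(g-1)r$. Their subtrees are disjoint, and the leaves of $G$ in each form a set of resistance less than $r$. If those sets that have at least $n_0$ elements contain half of $G$, we are done.

Otherwise, delete these large sets and keep one leaf from each of the other sets, as well as all leaves of $G$ outside the subtrees. At least $|G|/(2n_0)$ leaves remain. All their fusion nodes have depth less than $(g-1)r$, so the induction hypothesis applies. ∎

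### 6.3 Proof of Proposition 3

Let $c_i$ be a smallest coordinate of $c$, and put $t=\min\{c_i,\theta\}$. Then $\lambda_{ij}t+\lambda_{ji}c_j\ge\theta$ for all $j\ne i$. Choose $t'\in\{0,\theta/L,\dots,(L-1)\theta/L\}$ with $t'\le t\le t'+\theta/L$. With $\theta'=(1-1/L)\theta$, define
$$c_i'=t',\qquad c_j'=\frac{\theta'-\lambda_{ij}t'}{\lambda_{ji}}\quad(j\ne i).$$
The vector $c'$ depends only on $(i,t')$. Since $t'\le\theta'$, we have $c_j'\ge\theta'$ for $j\ne i$, and so $c'\in W(\theta')$. Finally, $\lambda_{ji}c_j\ge\theta-\lambda_{ij}t'-\theta/L=\lambda_{ji}c_j'$, and so $c\ge c'$. ∎

### 6.4 Staircases

A *staircase* is a set $U=S+\mathbb R_+^2$, where $S\subset\mathbb R_+^2$ is finite and meets both axes. Its *corners* are its minimal points. Let $A(U)$ be the area of $\mathbb R_+^2\setminus U$, let $\hat A(U)\le A(U)$ be the area of $\mathbb R_+^2\setminus\operatorname{conv}U$, and put $\|U\|=\sqrt{A(U)}$. A Minkowski sum of staircases is a staircase.

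**Lemma 3.** *If $U$ has at most $m$ corners, then $\hat A(U)\le(1-1/m)A(U)$.*

*Proof.* With one corner both areas vanish. So let the corners be $(a_j,b_j)$, $1\le j\le m$, where $m\ge2$ and $0=a_1<\dots<a_m$. The lower boundary of $\operatorname{conv}U$ is the graph of a function $g$ that is a nonnegative combination of the functions $a\mapsto(t-a)_+$ with $t\le a_m$. Since $b_j\ge g(a_j)$,
$$A(U)\ge\sum_{j<m}(a_{j+1}-a_j)g(a_j).$$
For the function $(t-a)_+$, let $\ell_j$ be the length of $[a_j,a_{j+1}]\cap[0,t]$. The sum is then at least
$$\frac{t^2}2+\frac12\sum_{j<m}\ell_j^2\ge\frac m{m-1}\cdot\frac{t^2}2.$$
By linearity, $A(U)\ge\frac m{m-1}\int g=\frac m{m-1}\hat A(U)$. ∎

**Lemma 4.** *Let $U_j$ have $\kappa_j$ corners, for $1\le j\le k$. Then $U_1+\dots+U_k$ contains a staircase $U$ with $1+\sum_j(\kappa_j-1)$ corners, each a sum of corners of the $U_j$, such that*
$$A(U)\le\sum_jA(U_j)+2\sum_{j<l}\sqrt{\hat A(U_j)\hat A(U_l)}.\tag{8}$$

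*Proof.* The lower boundary of $H=\sum_j\operatorname{conv}U_j$ is obtained by concatenating the sloping edges of all the hulls, from steepest to flattest. Start each summand at its corner on the vertical axis. For each edge in turn, move the summand that owns it through its own corners, from one end of the edge to the other, while the other summands stay fixed. The successive sums are the corners of a staircase $U$.

The region between $U$ and an edge of $H$ is a translate of the region between the owning summand and that edge. Therefore
$$A(U)=|\mathbb R_+^2\setminus H|+\sum_j\big(A(U_j)-\hat A(U_j)\big).$$
Let $r_j(\varphi)$ be the distance from the origin to $\operatorname{conv}U_j$ along the ray of angle $\varphi$. The distance to $H$ along this ray is at most $\sum_jr_j(\varphi)$. In polar coordinates, the triangle inequality in $L^2$ gives
$$|\mathbb R_+^2\setminus H|\le\Big(\sum_j\hat A(U_j)^{1/2}\Big)^2.$$
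Expanding the square proves (8). ∎

Fix $\eta\in(0,1/4]$. For $0\le\sigma\le s$, say that $U$ has *profile* $(s,\sigma)$ if every staircase $U'$ satisfies
$$\|U+U'\|\le s+\max\{\eta\|U'\|,\ \|U'\|-\sigma\}.\tag{9}$$
Thus a second summand either is almost entirely lost or incurs the fixed loss $\sigma$. Taking $U'=\mathbb R_+^2$ shows that $\|U\|\le s$. Any staircase containing $U$ has the same profile.

**Lemma 5.** *If $U$ has at most $m$ corners and $\|U\|\le s$, then $U$ has profile $(s,\eta s/(16m))$.*

*Proof.* We may assume that $s>0$. Write $z=\|U'\|$. There are three cases.

*Case 1: $z\le\eta s/m$.* A point outside $U+U'$ either lies outside $U$, or lies in $p+(\mathbb R_+^2\setminus U')$ for some corner $p$ of $U$. Hence $A(U+U')\le s^2+mz^2\le(s+\eta z)^2$.

*Case 2: $z>s$.* Lemmas 3 and 4 give
$$A(U+U')\le s^2+z^2+2sz\sqrt{1-1/m}\le(s+z)^2-sz/m.$$
It follows that $\|U+U'\|\le s+z-s/(4m)$.

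*Case 3: $\eta s/m<z\le s$.* Put $t=\eta s/(2m)\le z$. We first replace $U'$ by a coarser staircase.

For a point $e$, let $\Gamma(e)=(e+\mathbb R_+^2)\setminus U'$. Follow the boundary of $U'$ from its first corner to its last. To an arc of this boundary, associate the coordinatewise minimum $e$ of its endpoints. The area of $\Gamma(e)$ varies continuously with the arc and vanishes when the arc is a point. Consecutive arcs give disjoint sets $\Gamma(e)$.

We can therefore cut the boundary into finitely many arcs, with points $e_1,\dots,e_\kappa$, so that $|\Gamma(e_j)|=t^2$ for $j<\kappa$ and $|\Gamma(e_\kappa)|\le t^2$. The staircase $U^\circ=\{e_1,\dots,e_\kappa\}+\mathbb R_+^2$ contains $U'$, and
$$A(U^\circ)\le z^2-(\kappa-1)t^2.$$
By Lemma 3,
$$\hat A(U^\circ)\le z^2-\frac{z^2+(\kappa-1)^2t^2}{\kappa}\le z^2-zt\le(z-t/2)^2.$$
The middle inequality uses $t\le z$ when $\kappa=1$, and the arithmetic–geometric mean inequality when $\kappa\ge2$.

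Apply Lemma 4 to $U$ and $U^\circ$. It gives a staircase with at most $m+\kappa-1$ corners, each of the form $p+e_j$ with $p$ a corner of $U$. A point of this staircase outside $U+U'$ lies in $p+\Gamma(e_j)$ for one of these corners. Hence
$$\begin{aligned}A(U+U')&\le s^2+z^2-(\kappa-1)t^2+2s(z-t/2)+(m+\kappa-1)t^2\\&=(s+z)^2-st+mt^2\ \le\ (s+z)^2-\frac{\eta s^2}{4m}.\end{aligned}$$
Since $s+z\le2s$, we obtain $\|U+U'\|\le s+z-\eta s/(16m)$. ∎

### 6.5 Proof of Proposition 4

We may assume that $F\ne\emptyset$. A node with no leaf of $F$ in its subtree sends the same message for all $I$ and $J$, so we delete such nodes.

For a remaining node $v$, consider all pairs $I,J$ of sets of leaves in its subtree for which $\vec x^{\,I}$ and $\vec y^{\,J}$ produce the same output at $v$. Let $U_v$ be the staircase generated by the points $(|I|,|J|)$. These points meet both axes, since one set may be empty and the other full. For a given output symbol, $|I|$ and $|J|$ can be minimized separately, so $U_v$ has at most $m_v$ corners when $v$ is not the root. Equal inputs give equal outputs, so $U_v$ contains the sum of the staircases of the children of $v$. A leaf has $\|U_v\|\le1$.

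Every staircase $U$ contains the point $(\|U\|,\|U\|)$, because otherwise its complement would contain a square of area larger than $A(U)$. It therefore suffices to prove that $\|U_{\rm root}\|\le4\eta n$.

*Profiles.* We assign profiles $(s_v,\sigma_v)$ from the leaves upward. By Lemma 5, a leaf $v$ has profile $(1,\eta/(16m_v))$. Suppose that the children of $v$ have profiles $(s_j,\sigma_j)$, numbered so that $\sigma_1\ge\dots\ge\sigma_k$. Define
$$s_v=\max_{1\le l\le k}\Big\{\sum_{j<l}(s_j-\sigma_j)+s_l+\eta\sum_{j>l}s_j\Big\}.\tag{10}$$

To bound $\|U_1+\dots+U_k+U'\|$, apply (9) to $U_1,U_2,\dots$ in turn. Stop at the first index $l$ at which the first term of the maximum in (9) is the larger, and bound the norm of the remaining sum by $\sum_{j>l}s_j+\|U'\|$. Allowing also for the case in which we never stop, we get
$$\|U_v+U'\|\le\max\Big\{s_v+\eta\|U'\|,\ \sum_j(s_j-\sigma_j)+\|U'\|\Big\}.$$
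The term $l=k$ in (10) shows that $s_v\ge\sum_j(s_j-\sigma_j)$. In particular, $\|U_v\|\le s_v$. If $v$ is not the root, Lemma 5 also applies, and $U_v$ has profile $(s_v,\sigma_v)$ with
$$\sigma_v=\max\Big\{s_v-\sum_j(s_j-\sigma_j),\ \frac{\eta s_v}{16m_v}\Big\}.\tag{11}$$
By induction, $s_v$ is at most the number of leaves in the subtree of $v$.

*Pruning.* At each node, let $l$ attain the maximum in (10). Keep the children $1,\dots,l$, discard the others, and put $p_v=\sum_{j>l}s_j$. Let $G\subset F$ be the set of leaves reached from the root through kept children. The fusion nodes of $G$ are exactly the reached nodes with $l\ge2$. The subtrees discarded at reached nodes are disjoint, so the $p_v$ of these nodes sum to at most $n$.

If $l=1$, then (10) and (11) give
$$s_v=s_1+\eta p_v,\qquad\sigma_v\ge\sigma_1-p_v.\tag{12}$$
If $l\ge2$, then $\sigma_l\le\sigma_1$ gives
$$s_v\le\sum_{j\le l}(s_j-\sigma_j/2)+\eta p_v.\tag{13}$$

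*Loss along a segment.* Let $u$ be a leaf or a fusion node of $G$ that has a fusion node above it. Let $u'$ be the last node before the next fusion node on the path up from $u$. Let $w$ be the smallest alphabet size on the links from $u$ to that fusion node, and let $p$ be the sum of $p_v$ over the nodes strictly between the two.

By (12), $s_{u'}=s_u+\eta p$. Applying (11) at the narrowest link and (12) above it gives $\sigma_{u'}\ge\eta s_u/(16w)-p$. Since $\sigma_{u'}/2\ge\eta\sigma_{u'}$,
$$s_{u'}-\sigma_{u'}/2\le e^{-\eta^2/(16w)}s_u+2\eta p.$$
Substitute this into (13) at every fusion node, and use (12) above the highest one. We obtain
$$s_{\rm root}\le\sum_{u\in G}e^{-\eta^2\rho_G(u)/16}+2\eta n.$$

By Proposition 2(a), the leaves with $\rho_G(u)\le r$ form a subset of $F$ of resistance at most $r$, so there are at most $\eta n$ of them. Every other leaf contributes at most $e^{-\eta^2r/16}=\eta$. Hence $s_{\rm root}\le4\eta n$. ∎

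### 6.6 Proof of Proposition 5

If $k\ge2$ staircases each have at most $m$ corners and norm at most $s$, then Lemmas 3 and 4 give
$$\|U_1+\dots+U_k\|^2\le ks^2+k(k-1)(1-1/m)s^2\le k^2s^2e^{-1/(2m)}.\tag{14}$$

(a) Define $U_v$ as in Section 6.5, with $F$ the set of all leaves. Iterating (14) gives $\|U_{\rm root}\|\le n\exp(-\frac14\sum_{l<h}1/m_l)$, and the claim follows as before.

(b) Put $j=\lfloor h/4\rfloor$ and $\nu=k^j$. Call the leaf set of a node at height $j$ a *group*. There are $g=n/\nu$ groups. Define the staircases as before, but require $I$ and $J$ to be unions of groups, and measure their sizes in groups.

A node at height $2j$ has $\nu$ groups. Taking $J$ to be the complement of $I$ shows that its staircase contains $(a,\nu-a)$ for $a=0,\dots,\nu$. Its area is therefore at most $\nu(\nu+1)/2$. Apply (14) over the next $h-3j$ levels. Each of the $\nu$ nodes at height $h-j$ then has
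$$\sqrt{A(U_v)/2}\le\frac{g}{2\nu}\big(e^{-\rho/16}+o(1)\big).$$

The convex hull of a staircase $U$ contains the diagonal point with both coordinates $\sqrt{A(U)/2}$. Indeed, a supporting line at its boundary point $(t,t)$ cuts from the quadrant a triangle of area at least $2t^2$. Hence the sum of the $\nu$ hulls contains a point $(t,t)$ with $t\le\frac g2(e^{-\rho/16}+o(1))$.

This point is at least some point of the polygon constructed in the proof of Lemma 4. The vertices of that polygon lie in the sum of the $\nu$ staircases, and hence in $U_{\rm root}$. Each of its edges extends at most $g/\nu$ in either coordinate. Thus $(t+g/\nu,\,t+g/\nu)\in U_{\rm root}$. Multiplying by the group size $\nu$ proves the claim. ∎

### 6.7 Proof of Proposition 6

Let $\mathcal P_i=\{P_i\}$ and $R_{ij}\propto P_i^{\lambda_{ij}}P_j^{\lambda_{ji}}$. Here the weights in (2) are the Chernoff parameters, so $d_i(R_{ij})=E_{ij}$ and
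$$\lambda_{ij}d_i(R)+\lambda_{ji}d_j(R)=E_{ij}+D(R\|R_{ij}).$$
By convexity, $E_{ij}-d_i(R)$ is at most a constant times $V(R,R_{ij})$. Pinsker's inequality then gives a constant $\kappa>0$ such that
$$\lambda_{ij}d_i(R)+\lambda_{ji}d_j(R)\ge E^*+\kappa(E^*-d_i(R))_+^2$$
for all $i\ne j$ and all $R$.

Put $\theta_l=E^*-l\delta/h$ and $\kappa_l=(1-l/h)\kappa$. Let $W_l$ consist of the vectors $c$ that satisfy, for all $i\ne j$,
$$c_i\ge\theta_l-E^*,\qquad\lambda_{ij}c_i+\lambda_{ji}c_j\ge\theta_l+\kappa_l(\theta_l-c_i)_+^2.$$
These sets are convex, and (a) and (b) hold.

For (c), let $\zeta=\min\{\kappa,\min_{i\ne j}\lambda_{ij}\}/(1+2\kappa E^*)$. Form a grid on $[0,E^*]$ that starts at $0$ and steps from $z$ to $z+\zeta(\delta+z^2)/h$, with the last step shortened to end at $E^*$. For large $h$, the number of grid points is
$$(1+o(1))\frac h\zeta\int_0^{E^*}\frac{dz}{\delta+z^2}\le\frac{2h}{\zeta\sqrt\delta}.$$

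Given $c\in W_l$, let $c_i$ be a smallest coordinate, put $z=(\theta_l-c_i)_+$, and let $z'$ be the first grid point at or above $z$. Define
$$c_i'=\theta_{l+1}-z',\qquad c_j'=\theta_{l+1}+\frac{\lambda_{ij}z'+\kappa_{l+1}z'^2}{\lambda_{ji}}\quad(j\ne i).$$
Then $c'\in W_{l+1}$, the vector $c'$ depends only on $(i,z')$, and $c_i'\le c_i$. For $j\ne i$ we have $c_j\ge\theta_l+(\lambda_{ij}z+\kappa_lz^2)/\lambda_{ji}$. Therefore
$$\lambda_{ji}(c_j-c_j')\ge\frac{\lambda_{ji}\delta+\kappa z^2}{h}-(1+2\kappa E^*)(z'-z)\ge0,$$
because $z'-z\le\zeta(\delta+z^2)/h$. ∎
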